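\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\allowdisplaybreaks
\begin{document}

\title{When Mobility Improves the Delay--Efficiency Tradeoff of Delayed Data Offloading}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A mobile terminal can send more of its traffic over Wi-Fi if it waits for the next hotspot. Zhou, Ye and Lee modeled this procedure as a three-state \emph{M/MMSP/1} queue and inferred, from limiting cases and numerical curves, that mobility lowers the delay paid for a given offloading efficiency. In this paper, we determine when this is true in their model, which has Poisson arrivals and exponential file sizes, coverage periods and deadlines. We prove that the mean delay decreases with mobility at every attainable efficiency if and only if Wi-Fi is at least as fast as the cellular link. If the cellular link is faster, the delay still decreases at efficiencies of at least $\min\{9R/8,(1+R)/2\}$, where $R$ is the fraction of time with Wi-Fi coverage, but it eventually increases at efficiencies below $R$. We then allow all causal schedulers that use Wi-Fi whenever it is available, and prove that the achievable region is monotone in mobility at every load under exactly the same condition on the two rates.
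\end{abstract}

\section{Introduction}
Wi-Fi hotspots give urban users cheap bandwidth, but a moving user is within their range only part of the time. With delayed offloading, a terminal that has lost Wi-Fi holds its traffic for a while before it turns to the cellular network. This raises the offloading efficiency, that is, the share of the traffic carried by Wi-Fi, and it also raises the delay.

Several works have quantified this tradeoff. Ref. \cite{Lee} used measured traces, and \cite{Mehmeti} analyzed a queue in which every file has its own deadline. In \cite{DAWN}, network selection for a transfer with a deadline was treated by dynamic programming. Zhou, Ye and Lee \cite{ZYL} considered terminals that use one interface at a time. They expressed the mean delay and the efficiency through numerically computed queue-length probabilities, and concluded that mobility reduces the delay caused by offloading. Their evidence consists of the limits of zero and infinite deadline for equal link rates, together with numerical curves, including some for a cellular link faster than Wi-Fi. Their later work \cite{ZYL2} selects the deadline that maximizes a utility in the same model.

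The effect of faster modulation on a queue is also the subject of Ross's second conjecture \cite{Ross}. For modulated arrivals, faster modulation reduces the workload under monotonicity assumptions on the environment \cite{CCP,BR}, but not in general \cite{Shmalo}. Two-state modulation of arrival and service rates was studied in \cite{Gupta}. These results accelerate a fixed environment. Here the efficiency itself changes with speed, so the deadline must be readjusted before two users are compared.

In this paper, we carry out this comparison in the Markov model of \cite{ZYL}. Let $\mu_1$ and $\mu_2$ be the cellular and Wi-Fi rates, $R$ the fraction of time with Wi-Fi, and $\eta$ the efficiency.
\begin{enumerate}
\item If $\mu_1\le\mu_2$, the mean delay at any fixed attainable $\eta$ strictly decreases with mobility, by at least an explicit amount. This proves the conclusion of \cite{ZYL} for these rates at every stable load.
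\item If $\mu_1>\mu_2$, the same holds for $\eta\ge\min\{9R/8,(1+R)/2\}$. However, at every stable load there are attainable efficiencies below $R$, and at each of them the delay increases with mobility once the mobility is large. The unrestricted conclusion is therefore false.
\item Among all causal schedulers that use Wi-Fi when it is available, a faster user can match every delay--efficiency pair of a slower user to any accuracy if $\mu_1\le\mu_2$. This fails in light traffic if $\mu_1>\mu_2$.
\end{enumerate}
The first two results rest on an exact decomposition of the mean delay in terms of the efficiency.

Section II recalls the offloading procedure and its queueing model. Section III derives the decomposition and describes all deadlines that yield a given efficiency. Section IV proves the three results above, and Section V gives the conclusion.

\section{Delayed Offloading over a Markov Channel}
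We use the model of \cite{ZYL}. The channel alternates between a state $C$, with cellular coverage only, and a state $F$, with Wi-Fi. It leaves these states at rates
\begin{equation}
f_C=\frac{f}{1-R},\qquad f_F=\frac{f}{R}.
\end{equation}
Here $R\in(0,1)$ is the stationary probability of $F$ and is fixed by the deployment, while $f>0$ is the mobility.

\subsection{Offloading Procedure}
Files arrive in a Poisson stream of rate $\lambda>0$, have independent exponential sizes, and wait in an infinite buffer. In channel state $F$, they are served at rate $\mu_2>0$ (service state 2). When Wi-Fi is lost, service stops (state 0) and an exponential deadline with mean $\tau=1/f_D\in(0,\infty)$ starts. If it expires before Wi-Fi returns, the cellular link serves at rate $\mu_1>0$ until Wi-Fi does return (state 1). Throughout, we assume
\begin{equation}
\lambda<\bar\mu:=(1-R)\mu_1+R\mu_2,
\end{equation}
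since otherwise no deadline gives a stable queue.

\subsection{Three-state Service Process}
Put $q=f_C/(f_C+f_D)\in(0,1)$. The service states have stationary probabilities
\[
\pi_0=(1-R)q,\quad \pi_1=(1-R)(1-q),\quad \pi_2=R,
\]
and the average service rate is $\hat\mu=\bar\mu-\mu_1\pi_0$. The number of files $N$ and the service state form a quasi-birth-and-death process. It is positive recurrent, or stable, exactly when $\lambda<\hat\mu$. Its stationary distribution $p_{n,j}$ is then positive and has a geometrically decaying tail \cite{Neuts}. The mean delay and the efficiency are
\[
D=E[N]/\lambda,\qquad \eta=\mu_2(R-p_{0,2})/\lambda .
\]
We write
\begin{equation}\label{x}
x=R\mu_2-\lambda\eta=\mu_2p_{0,2}
\end{equation}
for the unused Wi-Fi capacity. Since the throughput is $\lambda$, the total unused capacity is $\hat\mu-\lambda=\mu_1p_{0,1}+x$. Hence every stable system satisfies
\begin{equation}\label{range}
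0<\eta<1,\qquad 0<x<\hat\mu-\lambda .
\end{equation}

\section{Analysis of Mean Delay at a Given Offloading Efficiency}
In this section, we treat the efficiency as given and the deadline as unknown. For $w>0$ and $0<\ell<\bar\ell:=\min\{\lambda,\mu_1\}$, define
\begin{subequations}\label{aux}
\begin{gather}
u=\lambda-\ell,\qquad t=\frac{\ell}{\mu_1-\ell},\qquad s=qtw,\\
B=\mu_1(1-R)q\,\frac{s}{1+s},\qquad H=\frac{tqB}{u}.
\end{gather}
\end{subequations}
The ratio $u/t$ strictly decreases from $\infty$ to $0$ on $(0,\bar\ell)$. Thus, given $f_C$ and $w$, exactly one $\ell$ satisfies
\begin{equation}\label{fc}
f_C=\frac{u}{tw}.
\end{equation}

\subsection{Unused Capacity}
We first determine $x$. As in the classical treatment of modulated queues \cite{YN}, we evaluate the generating functions at a suitable point of $(0,1)$.

\begin{lemma}\label{root}
Consider a stable system. Let $w>0$ be arbitrary and let $\ell$ solve \eqref{fc}. Then $w=(\hat\mu-\lambda)/x$ if and only if
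\begin{equation}\label{E0}
Rw(\mu_2-\ell)=\hat\mu-\ell+B .
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $G_j=\sum_n p_{n,j}(\ell/\lambda)^n$. The balance equations give
\begin{align*}
(u+f_C+f_D)G_0&=f_FG_2,\\
\big[f_C-\tfrac{u}{\ell}(\mu_1-\ell)\big]G_1&=f_DG_0-\tfrac{u}{\ell}\mu_1p_{0,1},\\
\big[f_F-\tfrac{u}{\ell}(\mu_2-\ell)\big]G_2&=f_C(G_0+G_1)-\tfrac{u}{\ell}x .
\end{align*}
Put $g=G_2/R>0$. By \eqref{fc}, $s=u/(f_C+f_D)$. The first equation therefore reads $G_0=\pi_0g/(1+s)$, that is, $\mu_1G_0=(\mu_1\pi_0-B)g$. Adding the three equations yields
\[
\hat\mu-\lambda=-\ell G_0+(\mu_1-\ell)G_1+R(\mu_2-\ell)g .
\]
Multiplying the third by $\ell w/u=(\mu_1-\ell)/f_C$ yields
\[
wx=(\mu_1-\ell)\big[G_0+G_1-(1-R)g\big]+Rw(\mu_2-\ell)g .
\]
The difference of these two identities is
\[
wx-(\hat\mu-\lambda)=g\big[Rw(\mu_2-\ell)-(\hat\mu-\ell)-B\big],
\]
which proves the lemma.
\end{IEEEproof}

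When $\hat\mu=\lambda+w(R\mu_2-\lambda\eta)$, equation \eqref{E0} is equivalent to each of
\begin{subequations}
\begin{gather}
w(\lambda\eta-R\ell)=u+B,\label{E1}\\
B=\lambda w(\eta-R)+(Rw-1)u.\label{E2}
\end{gather}
\end{subequations}

\subsection{Mean Delay}
\begin{theorem}\label{delay}
In a stable system, let $w=(\hat\mu-\lambda)/x$ and let $\ell$ solve \eqref{fc}. Then
\begin{equation}\label{D}
D=\frac{(1-R)(\eta-R)}{f}+\frac{\eta+(\eta-R)t+H}{R\mu_2-\lambda\eta},
\end{equation}
where $0<t<\lambda/f_C$ and $0<H<\mu_1t/f_C$.
\end{theorem}
\begin{IEEEproof}
Let $L_j=\sum_n np_{n,j}$. The functions $N1_{\{j=2\}}$, $N1_{\{j=0\}}$ and $N^2$ have zero mean drift in steady state, so
\begin{subequations}
\begin{align}
f_C(L_0+L_1)-f_FL_2&=\lambda(\eta-R),\label{m1}\\
(f_C+f_D)L_0-f_FL_2&=\lambda\pi_0,\label{m2}\\
\mu_1L_1+\mu_2L_2&=\lambda(E[N]+1).\label{m3}
\end{align}
\end{subequations}
Write $L_2=\lambda Rm$. From \eqref{m1} and \eqref{m2},
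\[
D=m+\frac{\eta-R}{f_C},\qquad
\frac{L_1}{\lambda}=\pi_1m+\frac{\eta-R-\pi_0q}{f_C}.
\]
Substituting in \eqref{m3}, and using $\hat\mu-\lambda=wx$ and \eqref{fc}, we get
\[
xm=\frac1w+\frac tu\big[(\lambda-\mu_1)(\eta-R)+\mu_1\pi_0q\big].
\]
Since $t(\mu_1-\ell)=\ell$ and $s(\mu_1\pi_0-B)=B$, it follows that
\begin{align*}
&wu\big[xm-\eta-(\eta-R)t-H\big]\\
&\qquad=u-uw\eta-w\ell(\eta-R)+B\\
&\qquad=u+B-w(\lambda\eta-R\ell).
\end{align*}
This vanishes by Lemma \ref{root} and \eqref{E1}, which proves \eqref{D}. The bounds follow from \eqref{fc}, $w>1$ and $B<\mu_1s<\mu_1u/f_C$.
\end{IEEEproof}

The first term of \eqref{D} comes from \eqref{m1}. Its factor $\eta-R$ is the net share of the traffic that is carried over from periods without Wi-Fi into periods with Wi-Fi. This share can be negative, and that will be the source of the reversal in Section IV.

\subsection{Deadlines with the Same Efficiency}
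Fix $\lambda,\mu_1,\mu_2$ and $R$. Let $I_\eta$ be the set of mobilities at which some deadline gives a stable system with efficiency $\eta$. We call $\eta$ \emph{attainable} if $I_\eta\ne\emptyset$. By \eqref{range}, we need only consider $\eta\in(0,1)$ for which
\begin{equation}\label{adm}
x=R\mu_2-\lambda\eta>0,\qquad w_+:=\frac{\bar\mu-\lambda}{x}>1 .
\end{equation}
The relation $\hat\mu=\lambda+wx$ makes $q$ a decreasing function of $w$:
\begin{equation}\label{q}
q=\frac{(w_+-w)x}{(1-R)\mu_1}.
\end{equation}
Define
\[
h(\ell)=w_+(\lambda\eta-R\ell)-(\lambda-\ell)
\]
and $J=\{\ell\in(0,\bar\ell):h(\ell)>0\}$. Since $h$ is affine, $J$ is an open interval, possibly empty.

\begin{lemma}\label{curve}
Let $\eta\in(0,1)$ satisfy \eqref{adm}, and let $q$ be given by \eqref{q}. Equation \eqref{E1} has a solution $w\in(1,w_+)$ exactly when $\ell\in J$. This solution is unique and analytic in $\ell$. The stable systems with efficiency $\eta$ are exactly those with
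\begin{equation}\label{param}
f_C=\frac{u}{tw},\qquad \tau=\frac{q}{(1-q)f_C},\qquad \ell\in J .
\end{equation}
Moreover, $f_C$ strictly decreases in $\ell$.
\end{lemma}
\begin{IEEEproof}
Write \eqref{E1} as $\Phi(\ell,w)=0$, where
\[
\Phi(\ell,w)=\lambda\eta-R\ell-\frac uw-\frac{\mu_1(1-R)q^2t}{1+qtw}.
\]
The last fraction increases in $q\ge0$ and decreases in $w$, and $q$ decreases in $w$. Hence $\partial\Phi/\partial w\ge u/w^2>0$ on $[1,w_+]$. At $w=1$ we have $(1-R)\mu_1(1-q)=\lambda(1-\eta)$, so $q<1$ and
\[
\Phi(\ell,1)=(1-R)\mu_1\Big[\frac{q}{1+qt}-\frac1{1+t}\Big]<0 .
\]
Also $\Phi(\ell,w_+)=h(\ell)/w_+$. This gives existence and uniqueness, and the implicit function theorem gives analyticity.

By Lemma \ref{root} and \eqref{range}, a stable system with efficiency $\eta$ has the form \eqref{param}. Conversely, \eqref{param} defines a system with $0<q<1$ and $\hat\mu=\lambda+wx>\lambda$ that satisfies \eqref{E0}. By Lemma \ref{root}, its unused Wi-Fi capacity is $(\hat\mu-\lambda)/w=x$, so its efficiency is $\eta$.

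Let primes denote derivatives in $\ell$ along the solution, and put
\[
\vartheta=\frac{t'}{t}>\frac1\ell,\quad \psi=\frac{w'}{w},\quad
\phi=-\frac{q'}{q},\quad \sigma=\frac1{1+s}.
\]
By \eqref{q}, $\phi$ and $\psi$ have the same sign. From \eqref{aux},
\begin{equation}\label{dB}
B'/B=\sigma(\vartheta+\psi)-(1+\sigma)\phi .
\end{equation}
Differentiating \eqref{E1} gives $(u+B)\psi-Rw=B'-1$, that is,
\begin{equation}\label{dE}
\big[u+(1-\sigma)B\big]\psi+(1+\sigma)B\phi=Rw-1+\sigma B\vartheta .
\end{equation}
If $\psi<0$, the left side is at most $u\psi$, while the right side exceeds $-1$. Thus, in all cases,
\begin{equation}\label{psi}
\psi>-1/u .
\end{equation}
Consequently $f_C'/f_C=-1/u-\vartheta-\psi<0$.
\end{IEEEproof}

It follows that $I_\eta$ is an open interval, and that for each $f\in I_\eta$ exactly one deadline gives efficiency $\eta$. We denote the resulting mean delay by $D(f,\eta)$.

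\section{Effect of Mobility on Performance}
We now compare users who have the same efficiency and different mobilities. Put
\[
\eta^*=\min\Big\{\frac{9R}{8},\frac{1+R}{2}\Big\}.
\]

\begin{theorem}\label{main}
In the model of Section II, fix $R$, $\mu_1$, $\mu_2$ and $\lambda<\bar\mu$.
\begin{enumerate}
\item[(a)] Suppose that $\eta$ is attainable and that $\mu_1\le\mu_2$ or $\eta\ge\eta^*$. Then $\eta>R$, and for all $f_1<f_2$ in $I_\eta$,
\begin{multline}\label{gain}
D(f_1,\eta)-D(f_2,\eta)\\
>(1-R)(\eta-R)\Big(\frac1{f_1}-\frac1{f_2}\Big).
\end{multline}
\item[(b)] If $\mu_1>\mu_2$, some $\eta<R$ is attainable. For every such $\eta$, $I_\eta$ contains a half-line on which $D(f,\eta)$ strictly increases in $f$.
\item[(c)] If $\mu_1>\mu_2>\lambda$, then for every $\eta$ close enough to $R$ there are $f_1<f_2$ in $I_\eta$ with $D(f_1,\eta)<D(f_2,\eta)$.
\end{enumerate}
In particular, $D(f,\eta)$ decreases in $f$ for every attainable $\eta$ if and only if $\mu_1\le\mu_2$.
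\end{theorem}

The proof occupies the rest of this preamble and the next two subsections. By Lemma \ref{curve}, $f$ decreases in $\ell$, while $t$ increases. In view of \eqref{D}, part (a) follows once we show that $\eta>R$ and $H'>0$ on $J$. From \eqref{aux} and \eqref{dB},
\[
\frac{H'}{H}=(1+\sigma)\vartheta+\frac1u+\sigma\psi-(2+\sigma)\phi .
\]
If $\psi\le0$, this is positive by \eqref{psi}. If $\psi>0$, then \eqref{dE} gives $(1+\sigma)\phi<y+\sigma\vartheta$, where
\[
y=(Rw-1)/B .
\]
Since $(1+\sigma)^2-\sigma(2+\sigma)=1$, we then obtain
\[
(1+\sigma)\frac{H'}{H}>\Big(\vartheta+\frac1u-2y\Big)+\sigma\Big(\frac1u-y\Big).
\]
Thus $H'>0$ at every point where
\begin{equation}\label{suff}
y\le\frac1u\qquad\text{and}\qquad 2y\le\frac1\ell+\frac1u .
\end{equation}

\subsection{$\mu_1\le\mu_2$}
Because $B<\mu_1\pi_0$, equation \eqref{E0} gives
\[
Rw(\mu_2-\ell)<\bar\mu-\ell\le\mu_2-\ell .
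\]
As $\ell<\mu_1\le\mu_2$, we have $Rw<1$. Now \eqref{E2} and $B>0$ force $\eta>R$. Also $y<0$, so \eqref{suff} holds. This proves (a) for $\mu_1\le\mu_2$.

\subsection{$\mu_1>\mu_2$}
\emph{High efficiency.} Let $\eta\ge\eta^*$, so that $\eta>R$. If $Rw\le1$, then $y\le0$ and \eqref{suff} holds. Assume $Rw>1$. By \eqref{E2},
\[
\frac1y=u+\frac{\lambda w(\eta-R)}{Rw-1}>u+\frac{\lambda(\eta-R)}{R},
\]
which gives the first inequality of \eqref{suff}.

If $\eta\ge9R/8$, then $1/y>u+\lambda/8$. Since $\ell=\lambda-u$,
\[
\lambda(u+\lambda/8)-2\ell u=2(u-\lambda/4)^2\ge0 .
\]
Hence $2y<\lambda/(\ell u)=1/\ell+1/u$, as required.

If $\eta\ge(1+R)/2$, we use $q<1<w$ to get
\[
\frac Bw=\frac{\mu_1(1-R)q^2t}{1+qtw}<\frac{\mu_1(1-R)t}{1+t}=(1-R)\ell .
\]
Together with \eqref{E2} and $\ell<\lambda$, this yields
\[
yu=1-\frac{\lambda w(\eta-R)}{B}<1-\frac{\eta-R}{1-R}\le\frac12 .
\]
So \eqref{suff} holds again, and (a) is proved.

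\emph{Low efficiency.} Consider first any $\eta$ with
\begin{equation}\label{fast}
R\mu_2/\bar\mu<\eta<\min\{1,R\mu_2/\lambda\}.
\end{equation}
Then $x>0$ and $w_+\eta-1=(\bar\mu\eta-R\mu_2)/x>0$. Thus \eqref{adm} holds, $h(0)>0$, and $J$ contains all small $\ell>0$. The function $\Phi$ is analytic near $(0,1/\eta)$, where it vanishes and has a positive derivative in $w$. So $w(\ell)$ extends analytically to $\ell=0$ with $w(0)=1/\eta$. Therefore
\[
v:=\frac1{f_C}=\frac{tw}{u}=\frac{\ell}{\lambda\eta\mu_1}+O(\ell^2)
\]
is an analytic local coordinate, in which $t=\lambda\eta v+O(v^2)$ and $H=O(v^2)$. By \eqref{D}, $D(f,\eta)$ is defined for all large $f$, is analytic in $1/f$ at $0$, and satisfies
\begin{equation}\label{exp}
D(f,\eta)=\frac{\eta+R(1-R)(\eta-R)\mu_2/f}{R\mu_2-\lambda\eta}+O(f^{-2}).
\end{equation}
By analyticity, $\partial D/\partial f>0$ for all large $f$ if $\eta<R$.

Since $\bar\mu>\max\{\mu_2,\lambda\}$, the range \eqref{fast} contains values below $R$. Conversely, let $\eta<R$ be attainable. The affine function $h$ is positive somewhere in $(0,\lambda)$, and $h(\lambda)=\lambda w_+(\eta-R)<0$. So $h(0)>0$, and \eqref{fast} holds. This proves (b).

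\emph{Efficiency near $R$.} Let $\lambda<\mu_2$ and $\eta=R$. Then $Rw_+=(\bar\mu-\lambda)/(\mu_2-\lambda)>1$ and $h(\ell)=(Rw_+-1)u$, so $J=(0,\lambda)$. Equations \eqref{E2} and \eqref{D} become
\[
B=(Rw-1)u,\qquad D=\frac{1}{\mu_2-\lambda}+\frac Hx,
\]
with $H=tq(Rw-1)>0$. As $\ell\uparrow\lambda$, we have $B\to0$ and $t\to\lambda/(\mu_1-\lambda)$, while $1<w<w_+$. By \eqref{aux}, $q\to0$, and so $H\to0$. Hence there are $\ell_2<\ell_1$ in $J$ at which the delay is larger for $\ell_2$ than for $\ell_1$. By the implicit function theorem, $w$ is continuous in $(\ell,\eta)$, so this persists for $\eta$ near $R$. The point $\ell_2$ has the larger mobility. This proves (c) and completes the proof of Theorem \ref{main}.\hfill$\blacksquare$

Setting $\eta=1$ in the leading part of \eqref{exp} gives the infinite-deadline delay of \cite[Eq. (18)]{ZYL}. To illustrate the reversal, take the rates of \cite[Fig. 6(b)]{ZYL}, namely $\lambda=0.1$, $\mu_1=10$ and $\mu_2=1.28$ files/s, with $R=7/23\approx0.304$ and $\eta=0.302$. Solving \eqref{E1} and \eqref{param} numerically gives $\tau\approx5.9$ s and $D\approx0.51$ s for a pedestrian with $f_C=0.007\,\mathrm{s}^{-1}$. For a vehicle with $f_C=0.035\,\mathrm{s}^{-1}$, it gives $\tau\approx4.5$ s and $D\approx0.79$ s.

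\subsection{General Schedulers}
The condition $\mu_1\le\mu_2$ is not special to exponential deadlines. A \emph{scheduler} is any causal, possibly randomized, rule that uses Wi-Fi in state $F$ and turns the cellular link on and off in state $C$. It may observe the history of the queue length and of the channel, but not the file sizes. The system starts empty, with a stationary channel.

Let $L$ and $\kappa$ be the upper limits, as $T\to\infty$, of the expected time average of $N$ and of the expected number of cellular completions per unit time over $[0,T]$. The \emph{achievable region} $\mathcal A(f)$ is the closure of the set of pairs $(\eta,D)$ for which some scheduler has $L\le\lambda D$ and $\kappa\le\lambda(1-\eta)$.

\begin{theorem}\label{sched}
If $\mu_1\le\mu_2$, then $\mathcal A(f_1)\subseteq\mathcal A(f_2)$ for all $f_1<f_2$ and all $\lambda<\bar\mu$. If $\mu_1>\mu_2$, then for all sufficiently large $f_1$ and every $f_2>f_1$, the inclusion fails when $\lambda$ is small enough.
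\end{theorem}

The proof uses two standard tools, namely pricing a constraint \cite{Altman} and propagating inequalities through value iteration \cite{Koole}. The two mobilities are compared in Step 2.

\begin{IEEEproof}
Assume $\mu_1\le\mu_2$ in Steps 1--3.

\emph{Step 1: the slower user.} Fix a price $\gamma\ge0$ and a discount rate $\rho>0$. The cost rate $c$ is $N$, plus $\gamma\mu_1$ while the cellular link is transmitting. Evaluate $f_C,f_F$ at $f_1$, and put $\Lambda=\rho+\lambda+\mu_2+f_C+f_F$ and $n^-=\max\{n-1,0\}$. The optimality equations are
\begin{align*}
\Lambda V_F(n)={}&n+\lambda V_F(n+1)+\mu_2V_F(n^-)+U(n),\\
\Lambda V_C(n)={}&n+\lambda V_C(n+1)+(\mu_2-\mu_1)V_C(n)\\
&+\mu_1\min\{V_C(n),\gamma+V_C(n^-)\}+U(n),
\end{align*}
where $U=f_CV_F+f_FV_C$. The iterates from $V=0$ increase and are bounded by $n/\rho+\lambda/\rho^2$. They therefore converge to a solution $V$ of at most linear growth.

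Let $\delta_j(n)=V_j(n)-V_j(n^-)$, so that $\delta_j(0)=0$. We claim that both $\delta_j$ are nondecreasing and that $\delta_C\ge\delta_F$. One iteration produces, for $n\ge1$, the differences
\begin{align*}
\Lambda\tilde\delta_F(n)={}&Z(n)+\lambda\delta_F(n+1)+\mu_2\delta_F(n-1),\\
\Lambda\tilde\delta_C(n)={}&Z(n)+\lambda\delta_C(n+1)\\
&+(\mu_2-\mu_1)\delta_C(n)+\mu_1M(n),
\end{align*}
where $Z=1+f_C\delta_F+f_F\delta_C$ and
\[
M(n)=\min\{\delta_C(n),\gamma\}+\max\{\delta_C(n-1)-\gamma,0\}.
\]
If the claim holds before the iteration, all terms are nonnegative and nondecreasing, and both $M(n)$ and $\delta_C(n)$ are at least $\delta_C(n-1)\ge\delta_F(n-1)$. The claim follows by induction and passage to the limit. In particular, $\Delta=V_C-V_F$ is nondecreasing.

In the limit, the equation for $\delta_F$ and the claim give $(\rho+\mu_2)\delta_F(n)\ge1+\mu_2\delta_F(n-1)$. Thus $\liminf_{\rho\downarrow0}\delta_C(n)\ge n/\mu_2$. So for small $\rho$, the threshold $K=\min\{n:\delta_C(n)>\gamma\}$ is finite and bounded independently of $\rho$. The \emph{$K$-rule}, which uses the cellular link in state $C$ exactly when $N\ge K$, attains the minimum in the optimality equations.

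\emph{Step 2: the faster user.} Let $S$ be an independent exponential time of rate $\rho$, and let $\bar V=RV_F(0)+(1-R)V_C(0)$. Write $A_f$ for the generator at mobility $f$ under the current action. With all quantities evaluated at time $S$, Dynkin's formula at mobility $f$ reads $E[A_fV]=\rho(E[V]-\bar V)$. The optimality equations say that $c+A_{f_1}V\ge\rho V$, with equality under the $K$-rule. Hence every scheduler at mobility $f_1$ satisfies
\begin{equation}\label{slow}
E[c]\ge\rho\bar V,
\end{equation}
whereas the $K$-rule run at mobility $f_2$ satisfies
\begin{align}
E[c]-\rho\bar V&=E[(A_{f_2}-A_{f_1})V]\notag\\
&=(f_2-f_1)\big(E[\Delta\mid F]-E[\Delta\mid C]\big).\label{quick}
\end{align}
In the latter system, let $X_n=P(N\ge n\mid C)$ and $Y_n=P(N\ge n\mid F)$ at time $S$. With $f_C,f_F$ now evaluated at $f_2$, Dynkin's formula gives, for $n\ge1$,
\begin{align*}
\rho X_n={}&\lambda(X_{n-1}-X_n)+f_C(Y_n-X_n)\\
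&-\mu_11_{\{n\ge K\}}(X_n-X_{n+1}),\\
\rho Y_n={}&\lambda(Y_{n-1}-Y_n)+f_F(X_n-Y_n)\\
&-\mu_2(Y_n-Y_{n+1}).
\end{align*}
Since $\mu_1\le\mu_2$, the bounded sequence $e_n=X_n-Y_n$ satisfies
\[
(\rho+\lambda+\mu_2+f_C+f_F)e_n\ge\lambda e_{n-1}+\mu_2e_{n+1},
\]
and $e_0=0$. Taking the infimum over $n$ shows that $\inf_ne_n$ cannot be negative. So $N$ is stochastically larger in state $C$ than in state $F$. As $\Delta$ is nondecreasing, the right side of \eqref{quick} is at most zero.

\emph{Step 3: long-run averages.} Take a scheduler at mobility $f_1$ with finite $(L,\kappa)$. The upper Abel mean of a nonnegative function is at most its upper time average, so $\limsup_{\rho\downarrow0}E[c]\le L+\gamma\kappa$. Choose $\rho\downarrow0$ along a sequence on which $K$ is constant. Since $\lambda<\bar\mu$, each $K$-rule at mobility $f_2$ is ergodic, and its averages converge to finite stationary values $(L_K,\kappa_K)$. By \eqref{slow} and \eqref{quick},
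\begin{equation}\label{dual}
\inf_K\,(L_K+\gamma\kappa_K)\le L+\gamma\kappa\quad\text{for all }\gamma\ge0 .
\end{equation}
Let $\mathcal Z$ be the closed convex hull of the points that are coordinatewise at least some $(L_K,\kappa_K)$. If $(L,\kappa)\notin\mathcal Z$, separation gives $\alpha,\gamma\ge0$ with
\[
\alpha L+\gamma\kappa<\inf_K\,(\alpha L_K+\gamma\kappa_K).
\]
Since $L_K\ge0$, we may increase $\alpha$ slightly and assume $\alpha>0$, which contradicts \eqref{dual}. So $(L,\kappa)\in\mathcal Z$. Every finite convex combination of the points $(L_K,\kappa_K)$ is realized by drawing $K$ at time zero. This proves the inclusion.

\emph{Step 4: the case $\mu_1>\mu_2$.} We first show that every $(\eta,D)\in\mathcal A(f)$ satisfies
\begin{equation}\label{lb}
D\ge\frac{\eta}{R\mu_2}+\frac{(1-R)(\eta-R)}{f}.
\end{equation}
Take a scheduler with $L\le\lambda D$ and $\kappa\le\lambda(1-\eta)$. There are times $T_i\to\infty$ at which $E[N]$ is bounded. Along a subsequence, the time averages of $E[N1_C]$, of $E[N1_F]$ and of the expected Wi-Fi completion rate converge, say to $L_C$, $L_F$ and $\lambda\tilde\eta$. The total throughput along it is $\lambda$, so $\tilde\eta\ge\eta$. Also $\lambda\tilde\eta\le\mu_2L_F$. The drift of $N1_F$ gives $f_CL_C-f_FL_F=\lambda(\tilde\eta-R)$, as in \eqref{m1}. Therefore
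\[
L\ge L_C+L_F=\frac{L_F}{R}+\frac{\lambda(\tilde\eta-R)}{f_C}.
\]
This implies \eqref{lb}, which is preserved under closure.

Now fix $\eta\in(R\mu_2/\bar\mu,R)$ and let $\lambda\downarrow0$. Then $w_+\to\bar\mu/(R\mu_2)>1/\eta$, and $h(\ell)\ge\lambda(w_+\eta-1)-w_+R\ell$. So there is $\epsilon\in(0,1)$ with $(0,\epsilon\lambda]\subset J$ for all small $\lambda$. In \eqref{param}, $f_C<\mu_1/\epsilon$ at $\ell=\epsilon\lambda$, and $f_C\to\infty$ as $\ell\downarrow0$. Thus any $f_1\ge\mu_1/\epsilon$ belongs to $I_\eta$ for all small $\lambda$. By Theorem \ref{delay},
\[
\lim_{\lambda\downarrow0}D(f_1,\eta)=\frac{\eta}{R\mu_2}+\frac{(1-R)(\eta-R)}{f_1}.
\]
As $\eta<R$, this is strictly below the bound \eqref{lb} at any $f_2>f_1$. Hence, for small $\lambda$, the pair $(\eta,D(f_1,\eta))$ lies in $\mathcal A(f_1)$ but not in $\mathcal A(f_2)$.
\end{IEEEproof}

\section{Conclusion}
In this paper, we compared users of different mobilities at equal offloading efficiency in the Markov model of \cite{ZYL}. Mobility improves the whole tradeoff exactly when Wi-Fi is at least as fast as the cellular link. The same condition decides whether the achievable region of general schedulers is monotone at every load. With a faster cellular link and exponential deadlines, mobility helps at efficiencies of at least $\eta^*$ and eventually hurts at efficiencies below $R$. We have not classified the efficiencies between these two values, which form an interval of length at most $0.1$, and we do not claim that $\eta^*$ is the smallest valid threshold. Theorem \ref{main}(c) shows that the condition $\eta\ge\eta^*$ cannot be weakened to $\eta>R$.

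\end{document}
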